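# Optimal Error Bounds for Structured Mean-field Inference in Coupled Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the structured mean-field approximation for $n$ interacting Markov chains of length $T$, which keeps the dependence within each chain and factorizes across chains. We determine the worst-case gap between the log-evidence and the optimal evidence lower bound up to constant factors. Let $\lambda\le\sqrt n$ bound the Frobenius norm of the interactions at each time, and let $\kappa\le T$ be the memory length of a chain. The gap per time step is of order $\kappa\lambda^2$ below the threshold $\kappa\lambda=1$, and of order $\kappa\lambda^2\log\{en/(\kappa\lambda)^2\}$ above it. It saturates at $\sqrt n\,\lambda$ once $\kappa\lambda\ge\sqrt n$, and this last bound holds with no mixing or Markov assumption. The result is new even for $T=1$. For every Ising model, the mean-field error is $O\{\|J\|_F^2\log(e+n/\|J\|_F^2)\}$, which is optimal and improves the known bound $O(\sqrt n\|J\|_F)$. The upper bounds extend to higher-order interactions. We also give an approximation scheme whose running time is linear in $T$.

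## 1 Introduction

Models built from many interacting hidden chains are a standard tool for multivariate sequential data. Examples include factorial hidden Markov models (Ghahramani and Jordan, 1997) and continuous-time Bayesian networks (Cohn et al., 2009). The cost of exact inference by dynamic programming is exponential in the number of chains. A common remedy is the *structured mean-field* (SMF) approximation of Saul and Jordan (1996), in which the chains are independent but each has an arbitrary law over time; see Wainwright and Jordan (2008) for a review. We ask how much this approximation can lose.

Let $\mathcal X$ be a finite subset of the Euclidean unit ball of $\mathbb R^d$, and let $x_i=(x_{i1},\dots,x_{iT})\in\mathcal X^T$ be the trajectory of chain $i$. The target distribution is

$$
\nu(x)=\frac1Z\,e^{H(x)}\prod_{i=1}^n\pi_i(x_i),\qquad H(x)=\sum_{t=1}^T\sum_{i<j}x_{it}'J_{ijt}\,x_{jt}. \tag{1}
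$$

Here $\pi_i$ is a law on $\mathcal X^T$ that absorbs all terms involving chain $i$ alone. The $J_{ijt}$ are $d\times d$ matrices, with $J_{jit}=J_{ijt}'$ and $J_{iit}=0$. One-hot vectors give arbitrary pairwise potentials on a finite alphabet. The SMF family $\Gamma$ consists of all products $q=\prod_iq_i(x_i)$. The evidence lower bound (ELBO) and the *gap* are

$$
\mathrm{ELBO}(q)=\mathbf E_qH-\sum_{i}D_{KL}(q_i\,\|\,\pi_i),\qquad
\Delta=\log Z-\max_{q\in\Gamma}\mathrm{ELBO}(q)=\min_{q\in\Gamma}D_{KL}(q\,\|\,\nu).
$$

For $T=1$ and $\mathcal X=\{\pm1\}$, (1) is the Ising model, whose gap has been studied extensively. Basak and Mukherjee (2017) showed that it is $o(n)$ in the regime $\|J\|_F^2=o(n)$. Jain, Koehler and Mossel (2018) obtained the bound $(n\|J\|_F)^{2/3}$ up to a logarithm, which Jain, Koehler and Risteski (2019) removed. Augeri (2021) improved this to $\sqrt n\|J\|_F$, the best general bound in terms of $n$ and $\|J\|_F$ that we know. These bounds are tight when $\|J\|_F\asymp\sqrt n$. Smaller errors are known under further structure: low rank or fast spectral decay (Eldan, 2020), nearly regular ferromagnetic couplings (Deb and Mukherjee, 2023), and strong log-concavity for continuous spins (Lacker, Mukherjee and Yeung, 2024).

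Much less is known for $T>1$. If the bounds above are applied to all $nT$ variables, the temporal couplings alone make them of order $nT$. Treating each trajectory as a single spin gives an alphabet that is exponential in $T$. For scalar spins, the decomposition theorem of Eldan (2020) can be adapted to give $\Delta\lesssim T(n\lambda)^{2/3}$, where $\lambda$ bounds the Frobenius norm at each time. This is the best bound in $(n,T,\lambda)$ that we can extract from earlier work. Factored filters and smoothers have guarantees that are uniform in time (Boyen and Koller, 1998; Rimella and Whiteley, 2022), but those concern different approximations and require mixing together with weak or local interactions.

In this article we find the exact order of the worst-case gap. The proofs draw one sample from $\nu$ and build from it a random member of $\Gamma$, whose expected ELBO is computed by the chain rule. We use two candidates.

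The first multiplies the sequential conditional laws of the chains, a device familiar from transportation inequalities (Marton, 1996). The second multiplies their full conditional laws. That candidate, and the leave-one-out estimate of its energy, go back to Chatterjee and Dembo (2016). Its entropy loss is the dual total correlation, which Austin (2019) controlled by covering numbers. Our main step is to bound this loss instead by the cost of predicting local fields while the chains are revealed in random order. Extrapolation from a random prefix was used for dense Max-Cut by Mathieu and Schudy (2008). Here it produces exactly the right logarithm.

Our contributions are the following.

1. We prove a bound of order $T\sqrt n\,\lambda$ for arbitrary trajectory laws, and a smaller bound for chains with limited memory. The constants are explicit and do not depend on $d$ or $|\mathcal X|$.
2. We prove matching lower bounds and locate the threshold at which a logarithmic factor appears. For $T=1$ this gives the optimal mean-field error for Ising models.
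3. We extend the upper bounds to interactions of any fixed order, and give an approximation scheme for the SMF optimum.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a vector made of blocks in $\mathbb R^d$, $|\cdot|_{2,1}$ is the sum of the Euclidean norms of the blocks. We set $\log_+=\max(\log,0)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and a subscript indicates dependence on a parameter.

## 2 Approximation Error of Structured Mean-field

We first define the class of models and give lower bounds for its worst-case gap. We then give upper bounds for every individual model, and show that the two agree. All proofs are in the appendix.

### 2.1 Modeling Framework

The strength of the interactions is measured by

$$
b_{it}^2=\sum_{j}\|J_{ijt}\|^2,\qquad \lambda_t^2=\sum_ib_{it}^2,\qquad B=\sum_{i,t}b_{it},\qquad V=\sum_{i,t}b_{it}^2 .
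$$

We assume $V>0$, since otherwise $\Delta=0$. Let $J$ be the symmetric operator $(Jx)_{it}=\sum_jJ_{ijt}x_{jt}$, so that $H(x)=\langle x,Jx\rangle/2$, and let $\gamma$ be its largest eigenvalue. If $\lambda_t\le\lambda$ for all $t$, then

$$
B\le T\sqrt n\,\lambda,\qquad V\le T\lambda^2,\qquad\gamma\le\lambda. \tag{2}
$$

For $h\in\mathbb R^{dT}$, let $\Lambda_i(h)=\log\mathbf E_{\pi_i}e^{\langle h,x_i\rangle}$ and let $\pi_i^h=e^{\langle h,\cdot\rangle-\Lambda_i(h)}\pi_i$ be the tilted law. We say that the model has *susceptibility at most $\chi$*, for some $\chi>0$, if

$$
\nabla^2\Lambda_i(h)=\mathrm{Cov}(\pi_i^h)\preceq\chi I\qquad\text{for all }i\text{ and }h. \tag{3}
$$

This always holds with $\chi=T$. Our main example is a hidden Markov chain conditioned on its own observations:

$$
\pi_i(x_i)\propto\prod_{t=1}^T\psi_{it}(x_{it})\prod_{t=1}^{T-1}P_{it}(x_{it},x_{i(t+1)}),\qquad P_{it}(a,a')\ge1/\tau . \tag{4}
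$$

The $P_{it}$ are stochastic matrices and the $\psi_{it}$ are arbitrary nonnegative weights. We take $|\mathcal X|\ge2$ and $\tau\in[2,\infty]$, where $\tau=\infty$ leaves the transitions unrestricted.

Put $\rho=1-2/\tau$. Let $\kappa_\ell$ be the operator norm of the matrix $C_\ell=(\rho^{|t-s|})_{t,s\le\ell}$, and call $\kappa=\kappa_T$ the *memory length*.

**Lemma 1 (Susceptibility of a Markov chain).** *Under (4), condition (3) holds with $\chi=\kappa$. Moreover, $\kappa\ge1$ and*
$$
\min(\tau,T)/8\le\kappa\le\min(\tau-1,T).
$$

Let $\Delta^*(n,T,\tau,\lambda)$ be the supremum of $\Delta$ over all models (1) that satisfy (4) and $\max_t\lambda_t\le\lambda$. We restrict attention to $\lambda\le\sqrt n$. At $\lambda=\sqrt n$ the gap can already be of order $nT$, and a point mass at the mode of $\nu$ always gives $\Delta\le nT\log|\mathcal X|$.

### 2.2 Lower Bounds to the Gap

**Theorem 2 (Worst-case lower bound).** *Let $n\ge2$, $T\ge1$, $\tau\in[2,\infty]$ and $0<\lambda\le\sqrt n$.*

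*(a) We have*
$$
\Delta^*(n,T,\tau,\lambda)\ge\frac{T}{216}\min\{\kappa\lambda^2,\sqrt n\,\lambda\}.
$$

*(b) If $1+\delta\le\kappa\lambda\le\sqrt n$ for some $\delta\in(0,1]$, then*
$$
\Delta^*(n,T,\tau,\lambda)\gtrsim_\delta T\kappa\lambda^2\log\frac{en}{\kappa^2\lambda^2}.
$$

*Both bounds are attained with $\mathcal X=\{\pm1\}$.*

In both constructions, the interaction is weak enough that the optimal variational distribution ignores it, while it still contributes to $\log Z$. Part (a) couples the chains in pairs. Part (b) arranges them in about $\kappa^2\lambda^2$ groups, each tuned to its critical point. The logarithm comes from the same mechanism as the quartic fluctuations of the critical Curie–Weiss model (Ellis and Newman, 1978).

### 2.3 Upper Bounds and the Optimal Rate

**Theorem 3 (Gap for arbitrary trajectory laws).** *For every model (1),*
$$
\Delta\le\frac{B}{\sqrt2}\le\sqrt{\frac n2}\,\sum_{t=1}^T\lambda_t .
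$$

Theorem 3 allows frozen chains, hard constraints and long-range dependence. It shows that the gap per latent variable, $\Delta/(nT)$, tends to zero whenever $\max_t\lambda_t^2=o(n)$, uniformly in the horizon and in the laws $\pi_i$. By Theorem 2(a), this condition cannot be weakened. Chains with limited memory admit a much smaller bound.

**Theorem 4 (Gap under bounded susceptibility).** *Suppose that model (1) satisfies (3).*

*(a) Without further conditions,*
$$
\Delta\le\chi V\left(3+\log_+\frac{B}{\chi V}\right).
$$

*(b) If $\chi\gamma<1$, then*
$$
\Delta\le\frac{\chi V}{2(1-\chi\gamma)}.
$$

Condition (3) concerns each chain in isolation. Part (a) therefore makes no assumption on the mixing of the coupled system, the signs of the interactions, or the number of local optima of the ELBO. In particular, it applies at and beyond phase transitions.

**Corollary 5 (Optimal rate).** *Let $n\ge2$, $T\ge1$, $\tau\in[2,\infty]$, $0<\lambda\le\sqrt n$ and $\delta\in(0,1)$. Then*
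$$
\frac{\Delta^*(n,T,\tau,\lambda)}{T}\asymp_\delta
\begin{cases}
\kappa\lambda^2, & \kappa\lambda\le1-\delta,\\[3pt]
\kappa\lambda^2\log\dfrac{en}{\kappa^2\lambda^2}, & 1+\delta\le\kappa\lambda\le\sqrt n,\\[6pt]
\sqrt n\,\lambda, & \kappa\lambda\ge\sqrt n.
\end{cases}
$$

Consider densely coupled chains with $\|J_{ijt}\|\lesssim1/n$, so that $\lambda\lesssim1$. If the transition probabilities are bounded below, SMF loses $O(\log n)$ nats per time step, summed over all $n$ chains. The worst-case loss grows with the memory until $\kappa\asymp\sqrt n$, and then stays at order $\sqrt n$. The bound adapted from earlier work is $n^{2/3}$ in both cases. Section A.7 gives the corresponding upper bounds for higher-order interactions.

## 3 Computation for SMF

The ELBO is not concave, so coordinate ascent need not reach the optimum analyzed above. A near-optimal solution can be found by cutting the time axis into short segments and applying the exhaustive sampling method of Arora, Karger and Karpinski (1999) to each one.

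Assume (4) with $\tau<\infty$, and suppose $\max_t\lambda_t\le\lambda$. Fix $\epsilon\in(0,1)$ and set $\ell=\lceil\epsilon^{-1}\log\tau\rceil$ and $k=\lceil\lambda^2/\epsilon^2\rceil$. Below, $\mathrm{Ent}$ denotes Shannon entropy.

1. Split $\{1,\dots,T\}$ into consecutive segments of length $\ell$, the last possibly shorter. For a segment $I$, let $w_{iI}$ be the logarithm of the product of the factors in (4) that involve only times in $I$.
2. Draw $j_1,\dots,j_k$ independently and uniformly from $\{1,\dots,n\}$.
3. For each $I$ and each $(\xi_1,\dots,\xi_k)\in(\mathcal X^I)^k$, set $g_{it}=(n/k)\sum_{a=1}^kJ_{ij_at}\,\xi_{at}$ for $t\in I$. Maximize the concave function
$$
L_{I,g}(q)=\tfrac12\langle m,g\rangle-\tfrac12|Jm-g|_{2,1}+\sum_i\{\mathbf E_{q_i}w_{iI}+\mathrm{Ent}(q_i)\}
$$
over laws $q_1,\dots,q_n$ on $\mathcal X^I$, to within $\epsilon n|I|$. Here $m$ is the vector of their means and $J$ is restricted to $I$.
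4. In each segment keep the solution with the largest value. Let $\hat q$ be the product of these solutions over segments.

**Proposition 6 (Approximation scheme).** *The output satisfies $\hat q\in\Gamma$ and $\mathbf E\,D_{KL}(\hat q\,\|\,\nu)\le\Delta+3\epsilon nT$.*

The algorithm solves at most $T|\mathcal X|^{k\ell}$ concave programs, each with at most $n|\mathcal X|^\ell$ variables. For fixed $\mathcal X$, $\lambda$ and $\epsilon$, the work is linear in $T$ and polynomial in $n$ and $\tau$. Together with Theorem 3, it approximates $\log Z/(nT)$ with expected error at most $3\epsilon+\lambda/\sqrt{2n}$.

## 4 Examples

### 4.1 Ising Models

Take $T=1$ and $\mathcal X=\{\pm1\}$, with arbitrary external fields. Then $\kappa=1$ and $V=\|J\|_F^2$, so

$$
\Delta\le\|J\|_F^2\left(3+\frac12\log_+\frac{n}{\|J\|_F^2}\right).
$$

By Theorem 2(b), the order is optimal throughout the range $1+\delta\le\|J\|_F\le\sqrt n$.

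For example, take a graph of maximum degree $D\ge2$, with couplings of arbitrary sign and of size at most $\beta/D$. The error per spin is $O_\beta(D^{-1}\log D)$. The bounds of Jain, Koehler and Risteski (2019) and of Augeri (2021) give $D^{-1/3}$ and $D^{-1/2}$, respectively.

### 4.2 Factorial Hidden Markov Models

Let the $x_{it}$ be the one-hot states of independent Markov chains, and let $y_t\mid x\sim\mathcal N(\sum_iW_ix_{it},I)$. The posterior has the form (1) and (4), with $J_{ijt}=-W_i'W_j$ for $i\ne j$. The data enter only through the weights $\psi_{it}$.

Put $\lambda^2=\sum_{i\ne j}\|W_i'W_j\|^2$. For every observation sequence, the optimized lower bound of Ghahramani and Jordan (1997) is within

$$
T\min\left\{\sqrt{n/2}\;\lambda,\ \ \kappa\lambda^2\Big(3+\log_+\frac{\sqrt n}{\kappa\lambda}\Big)\right\}
$$

of the exact log-likelihood. This depends on the emission matrices only through their overlaps, and requires no assumption that the model is well specified.

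### 4.3 Continuous Time

Consider jump processes on $[0,S]$ with all jump rates at least $a>0$, coupled through $\int_0^S\sum_{i<j}x_i(s)'A_{ij}x_j(s)\,ds$. Put $\alpha^2=\sum_{i\ne j}\|A_{ij}\|^2$. An Euler discretization with a small step $\eta$ has $T=S/\eta$, $\lambda=\eta\alpha$ and $\tau=1/(a\eta)$. Hence

$$
\Delta\le S\min\left\{\sqrt{n/2}\;\alpha,\ \ \frac{\alpha^2}{a}\Big(3+\log_+\frac{a\sqrt n}{\alpha}\Big)\right\}.
$$

This does not depend on the step size, whereas $T(n\lambda)^{2/3}$ diverges like $\eta^{-1/3}$.

## 5 Discussion

The worst-case loss of SMF per time step is determined by the number of chains, the Frobenius norm of the interactions, and the memory of a single chain. Pairwise interactions between consecutive times are also covered by Theorems 3 and 4. One replaces $x_{it}$ by the stacked vector $(x_{it},x_{i(t+1)})/\sqrt2$, which does not increase the susceptibility.

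Several questions remain. Corollary 5 does not describe how the logarithm emerges as $\kappa\lambda\to1$. The example that attains the logarithm has time-varying transitions, and homogeneous models may do better. Finally, Theorem 3 needs no lower bound on the transition probabilities, while Proposition 6 does. We do not know whether a polynomial-time approximation scheme exists without one.

## A Appendix

Throughout, $X\sim\nu$ unless stated otherwise, and $\pi=\prod_i\pi_i$. From (1),

$$
\log Z=\mathbf EH(X)-D_{KL}(\nu\,\|\,\pi). \tag{A.1}
$$

The function $H$ is affine in each $x_i$ separately. Hence $\mathbf E_qH=H(m)$ for every $q\in\Gamma$ with mean $m$.

### A.1 Proof of Lemma 1

A tilt changes only the weights $\psi_{it}$, so it suffices to bound the covariance of a law of the form (4). We drop the index $i$.

Suppose $\tau<\infty$. The law is Markov, with forward kernels $Q_t(a,b)\propto P_t(a,b)\,w_{t+1}(b)$ for some $w_{t+1}\ge0$. The entries of $P_t$ lie in $[1/\tau,1-1/\tau]$. Thus the likelihood ratio $L$ of any two rows of $Q_t$ has mean one and lies in an interval $[\alpha,R^2\alpha]$, where $R=\tau-1$.

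If $R=1$, the rows coincide. Otherwise, by convexity, their total variation distance is

$$
\mathbf E(L-1)_+\le\frac{(R^2\alpha-1)(1-\alpha)}{(R^2-1)\alpha}=\frac{R^2+1-R^2\alpha-1/\alpha}{R^2-1}\le\frac{R-1}{R+1}=\rho .
$$

So $Q_t$ contracts the oscillation of functions by the factor $\rho$.

The function $\langle u_t,\cdot\rangle$ has oscillation at most $2|u_t|$ on $\mathcal X$, and a covariance is at most a quarter of the product of the two oscillations. Conditioning on the earlier time gives

$$
\big|\mathrm{Cov}(\langle u_t,x_t\rangle,\langle u_s,x_s\rangle)\big|\le\rho^{|t-s|}|u_t||u_s|.
$$

This also holds for $\tau=\infty$, where $\rho=1$. Summing over $t$ and $s$ gives $\mathrm{Var}\langle u,x\rangle\le\kappa|u|^2$.

The matrix $C_T$ has unit diagonal, and its row sums are at most $\min\{T,(1+\rho)/(1-\rho)\}=\min(T,\tau-1)$. Finally,

$$
\ell-1\le\tau/4\quad\Longrightarrow\quad\text{all entries of }C_\ell\text{ are at least }1-2(\ell-1)/\tau\ge1/2. \tag{A.2}
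$$

Taking $\ell=\lceil\min(\tau,T)/4\rceil$ yields $\kappa\ge\kappa_\ell\ge\ell/2\ge\min(\tau,T)/8$. ∎

### A.2 Proof of Theorem 2

**Construction of the chains.** Fix an integer $\ell\le T$. Divide time into $\lfloor T/\ell\rfloor$ full blocks of length $\ell$ and at most one shorter block. Each $\pi_i$ is the chain on $\{\pm1\}$ that starts uniformly, flips with probability $1/\tau$ within a block, and flips with probability $1/2$ between blocks. This satisfies (4).

The blocks are independent and centered, and a full block has covariance $C_\ell$. Tilts preserve the independence of the blocks. Lemma 1, applied to each block, therefore gives (3) with $\chi=\kappa_\ell$.

We use one interaction matrix at all times in the full blocks, and no interaction in the shorter block. In both constructions $\gamma\le1/\kappa_\ell$. By Lemma 8(b), any $q\in\Gamma$ with mean $m$ then has

$$
\mathrm{ELBO}(q)\le\frac{\gamma|m|^2}2-\frac{|m|^2}{2\kappa_\ell}\le0.
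$$

Since $\mathrm{ELBO}(\pi)=0$, we obtain $\Delta=\log Z$. This is additive over blocks and over groups of chains that do not interact. In the rest of this proof, expectations are under $\pi$, and $x_i$ denotes a trajectory restricted to one full block.

**Part (a): pairs.** Let $\ell_*=\min(\kappa,\sqrt n/\lambda)\ge1$ and $\ell=\lceil\ell_*/4\rceil$. Then $\ell_*/4\le\ell\le\ell_*$, and (A.2) applies.

Form $\lfloor n/2\rfloor$ disjoint pairs, each with coupling $b=\lambda/\sqrt n$. Then $\lambda_t\le\lambda$ and $\gamma=b\le1/\ell\le1/\kappa_\ell$.

The energy $b\langle x_1,x_2\rangle$ of one pair in one block is symmetrically distributed, with second moment $b^2\|C_\ell\|_F^2\ge b^2\ell^2/4$. Since $b\ell\le1$,

$$
\log\mathbf Ee^{b\langle x_1,x_2\rangle}\ge\log(1+b^2\ell^2/8)\ge b^2\ell^2/9 .
$$

Therefore

$$
\Delta\ge\frac n3\cdot\frac T{2\ell}\cdot\frac{b^2\ell^2}9\ge\frac{T\ell_*\lambda^2}{216}.
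$$

**Part (b): critical groups.** Let $\ell=\min(T,\lceil\tau/\delta\rceil)$. By Lemma 1, $\ell\le16\kappa/\delta$. We claim that $\kappa_\ell\ge\kappa/(1+\delta)$. This is clear if $\ell=T$. Otherwise $\ell\ge\tau/\delta$, and testing $C_\ell$ on a constant vector gives

$$
\kappa_\ell\ge1+2\sum_{k\ge1}\Big(1-\frac k\ell\Big)\rho^k=\tau-1-\frac{\tau(\tau-2)}{2\ell}\ge(\tau-1)\Big(1-\frac\delta2\Big)\ge\frac\kappa{1+\delta}.
$$

Hence $r=\lfloor\kappa_\ell^2\lambda^2\rfloor$ satisfies $r\ge1$ and $\kappa^2\lambda^2/8\le r\le\kappa^2\lambda^2\le n$.

Form $r$ disjoint groups of $g=\lfloor n/r\rfloor$ chains. Give every two distinct chains in the same group the coupling $1/(\kappa_\ell g)$. Then $\lambda_t^2\le r/\kappa_\ell^2\le\lambda^2$ and $\gamma\le1/\kappa_\ell$.

Let $v$ be a unit leading eigenvector of $C_\ell$. The variables $\zeta_i=\langle v,x_i\rangle/\sqrt{\kappa_\ell}$ are independent and symmetric, with variance one. Put $S=g^{-1/2}\sum_{i\le g}\zeta_i$. The energy of one group in one block is

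$$
\frac{\big|\sum_{i\le g}x_i\big|^2-g\ell}{2\kappa_\ell g}\ge\frac{S^2}2-\frac{\ell}{2\kappa_\ell}\ge\frac{S^2}2-\frac{16}\delta .
$$

Let $G$ be an independent standard Gaussian variable. Using $\cosh y\ge1+y^2/2$, and $\log(1+y)\ge y-y^2/2$ for $y\ge0$, we get

$$
\mathbf Ee^{S^2/2}=\mathbf Ee^{GS}\ge\mathbf E\Big(1+\frac{G^2}{2g}\Big)^g\ge\frac1{\sqrt{2\pi}}\int_{\mathbb R} e^{-y^4/(8g)}dy\ge g^{1/4}.
$$

Put $\omega=n/(\kappa\lambda)^2\ge1$, so that $g\ge\omega/2$. Each group contributes at least $\frac14\log(\omega/2)-16/\delta$ to $\log Z$ in each full block. The number of such contributions is

$$
r\lfloor T/\ell\rfloor\ge\delta T\kappa\lambda^2/256.
$$

This proves (b) when $\omega$ exceeds a constant depending on $\delta$. For the remaining values of $\omega$, (b) follows from (a). ∎

### A.3 Proof of Theorem 3

Let $p_i$ be the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$. Let $M_i$ be its mean, and put $D_i=X_i-M_i$. The $D_i$ are martingale differences in the index $i$, and $\mathbf E|D_{it}|^2\le\mathbf E|X_{it}|^2\le1$.

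For each realization of $X$, the product $p=\prod_ip_i$ belongs to $\Gamma$. The chain rule gives

$$
D_{KL}(\nu\,\|\,\pi)=\sum_i\mathbf ED_{KL}(p_i\,\|\,\pi_i).
$$

The entropy terms in (A.1) and in $\mathbf E\,\mathrm{ELBO}(p)$ therefore cancel, and

$$
\Delta\le\log Z-\mathbf E\,\mathrm{ELBO}(p)=\mathbf E\{H(X)-H(M)\}. \tag{A.3}
$$

For $i<j$, conditioning on $X_1,\dots,X_{j-1}$ gives $\mathbf EX_{it}'J_{ijt}X_{jt}=\mathbf EX_{it}'J_{ijt}M_{jt}$. Hence

$$
\mathbf E\{H(X)-H(M)\}=\sum_{j,t}\mathbf E\Big\langle M_{jt},\sum_{i<j}J_{jit}D_{it}\Big\rangle\le\sum_{j,t}\Big(\sum_{i<j}\|J_{jit}\|^2\Big)^{1/2}.
$$

The inequality uses $|M_{jt}|\le1$, the Cauchy–Schwarz inequality, and the orthogonality of martingale differences.

Revealing the chains in reverse order gives the same bound with $i>j$. Averaging the two bounds and using $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$ yields $\Delta\le B/\sqrt2$. Finally, $\sum_ib_{it}\le\sqrt n\,\lambda_t$. ∎

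### A.4 Proof of Theorem 4

**Part (a).** If $\chi V>B$, the claim follows from Theorem 3. Assume therefore that $\chi V\le B$.

Let $h_i=(JX)_i$ be the local field of chain $i$. It depends only on $X_{-i}$, and the conditional law of $X_i$ given $X_{-i}$ is $q_i=\pi_i^{h_i}$. Let $m_i=\nabla\Lambda_i(h_i)$ be its mean. The random product $q=\prod_iq_i$ belongs to $\Gamma$, so (A.1) gives

$$
\Delta\le\underbrace{\mathbf E\{H(X)-H(m)\}}_{\mathrm I}+\underbrace{\sum_i\mathbf ED_{KL}(q_i\,\|\,\pi_i)-D_{KL}(\nu\,\|\,\pi)}_{\mathrm{II}}. \tag{A.4}
$$

*The energy term.* Put $R=X-m$. Then $\mathbf E(R_i\mid X_{-i})=0$ and $\mathbf E|R_{it}|^2\le1$. We have

$$
H(X)-H(m)=\langle R,JX\rangle-H(R),
$$

and the first term has mean zero. Write $J_{ji}$ for the block-diagonal matrix with blocks $J_{ji1},\dots,J_{jiT}$. Then

$$
\mathrm I=-\frac12\sum_{i\ne j}\mathbf E\big\langle J_{ji}R_i,\;X_j-\nabla\Lambda_j(h_j)\big\rangle .
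$$

The vector $h_j-J_{ji}R_i$ is the field at $j$ with $X_i$ replaced by $m_i$, so it is a function of $X_{-i}$. Consequently

$$
\mathbf E\big\langle J_{ji}R_i,\;X_j-\nabla\Lambda_j(h_j-J_{ji}R_i)\big\rangle=0 .
$$

Combine the last two displays. Since $\nabla\Lambda_j$ is $\chi$-Lipschitz,

$$
\mathrm I=\frac12\sum_{i\ne j}\mathbf E\big\langle J_{ji}R_i,\;\nabla\Lambda_j(h_j)-\nabla\Lambda_j(h_j-J_{ji}R_i)\big\rangle\le\frac\chi2\sum_{i\ne j}\mathbf E|J_{ji}R_i|^2\le\frac{\chi V}2. \tag{A.5}
$$

*The entropy term.* Let $U_1,\dots,U_n$ be independent uniform variables on $(0,1)$, independent of $X$. Let $\mathcal G_i$ be generated by $U=(U_1,\dots,U_n)$ and by the trajectories $X_j$ with $U_j<U_i$. Let $p_i$ now denote the conditional law of $X_i$ given $\mathcal G_i$. By the tower property, $p_i=\mathbf E(q_i\mid\mathcal G_i)$.

The chain rule holds for each fixed ordering, so $D_{KL}(\nu\|\pi)=\sum_i\mathbf ED_{KL}(p_i\|\pi_i)$. Applying Lemma 9 twice, we find that for any $\mathcal G_i$-measurable vectors $\hat h_i$,

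$$
\mathrm{II}=\sum_i\mathbf ED_{KL}(q_i\,\|\,p_i)\le\sum_i\mathbf ED_{KL}\big(\pi_i^{h_i}\,\big\|\,\pi_i^{\hat h_i}\big). \tag{A.6}
$$

Choose

$$
\hat h_{it}=\frac1{U_i}\sum_{j:\,U_j<U_i}J_{ijt}X_{jt}.
$$

Given $X$ and $U_i=u$, each $j\ne i$ enters this sum independently with probability $u$. Thus $\hat h_{it}$ is conditionally unbiased for $h_{it}$, and

$$
\mathbf E\big(|\hat h_{it}-h_{it}|^2\,\big|\,X,U_i=u\big)=\frac{1-u}u\sum_j|J_{ijt}X_{jt}|^2\le\frac{b_{it}^2}u . \tag{A.7}
$$

Fix $u_0\in(0,1]$. In (A.6), use the linear bound of Lemma 8(a) when $U_i\le u_0$, and the quadratic bound otherwise. By (A.7),

$$
\mathrm{II}\le\int_0^{u_0}\frac{2B}{\sqrt u}\,du+\int_{u_0}^1\frac{\chi V}{2u}\,du=4B\sqrt{u_0}+\frac{\chi V}2\log\frac1{u_0}. \tag{A.8}
$$

Take $\sqrt{u_0}=\chi V/(4B)$ and add (A.5). This gives

$$
\Delta\le\chi V\Big(\frac32+\log4+\log\frac B{\chi V}\Big),
$$

and $3/2+\log4<3$.

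**Part (b).** Let $q^*$ maximize the ELBO, and let $m^*$ be its mean. Each factor is optimal given the others, so $q_i^*=\pi_i^{(Jm^*)_i}$. Expanding $H$ around $m^*$ shows that

$$
\log\frac{\nu(x)}{q^*(x)}=H(x-m^*)+c
$$

on the support of $\pi$, for a constant $c$. Under $q^*$, the first term on the right has mean zero and the left side has mean $-\Delta$. Hence $c=-\Delta$. Taking expectations under $\nu$ gives

$$
\Delta=\mathbf EH(X-m^*)-D_{KL}(\nu\,\|\,q^*).
$$

Let $M$ and $D$ be as in Section A.3, and put $W=M-m^*$. The chain rule and Lemma 8(b) give $D_{KL}(\nu\|q^*)\ge\mathbf E|W|^2/(2\chi)$. Orthogonality of the $D_i$ gives $\mathbf EH(D)=0$ and $\mathbf E|JD|^2\le V$. Since $X-m^*=W+D$,

$$
\Delta\le\mathbf E\Big\{\langle W,JD\rangle-\frac{1-\chi\gamma}{2\chi}|W|^2\Big\}\le\frac{\chi\,\mathbf E|JD|^2}{2(1-\chi\gamma)}\le\frac{\chi V}{2(1-\chi\gamma)}.\qquad∎
$$

### A.5 Proof of Corollary 5

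The lower bounds are given by Theorem 2. For the upper bounds, use (2) and take $\chi=\kappa$, as Lemma 1 allows. The first case follows from Theorem 4(b), and the third from Theorem 3. The second follows from Theorem 4(a), because $v\{3+\log_+(B/v)\}$ is nondecreasing in both $v$ and $B$. ∎

### A.6 Proof of Proposition 6

Write $-D_{KL}(q_i\|\pi_i)=\mathbf E_{q_i}\log\pi_i+\mathrm{Ent}(q_i)$ and expand $\log\pi_i$ by (4). Let $\tilde L$ be the ELBO with the terms $\log P_{it}$ between segments deleted. There are at most $nT/\ell$ such terms, each in $[-\log\tau,0]$. Therefore

$$
\mathrm{ELBO}\le\tilde L\le\mathrm{ELBO}+\epsilon nT .
$$

For a segment $I$, define

$$
L_I(q)=\tfrac12\langle m,Jm\rangle+\sum_i\{\mathbf E_{q_i}w_{iI}+\mathrm{Ent}(q_i)\}.
$$

By subadditivity of entropy, $\tilde L(q)\le c+\sum_IL_I(q_I)$, where $q_I$ is the marginal on $I$ and $c$ collects the normalizing constants. Equality holds when $q$ is a product over segments. It thus suffices to show that the expected suboptimality for each $L_I$ is at most $2\epsilon n|I|$.

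Since $|m_{it}|\le1$,

$$
L_I(q)-|Jm-g|_{2,1}\le L_{I,g}(q)\le L_I(q).
$$

Let $q^*$ maximize $L_I$, with mean $m^*$. By the last display, the selected solution has suboptimality at most $\epsilon n|I|+\min_g|Jm^*-g|_{2,1}$, where the minimum is over the enumerated vectors $g$.

To bound this minimum, draw $\xi_a\sim q^*_{j_a}$ independently. Then $g_{it}$ has mean $(Jm^*)_{it}$ and mean squared error at most $nb_{it}^2/k$. Hence

$$
\mathbf E\min_g|Jm^*-g|_{2,1}\le\sqrt{n/k}\sum_{t\in I}\sum_ib_{it}\le\frac{n|I|\lambda}{\sqrt k}\le\epsilon n|I|.\qquad∎
$$

### A.7 Higher-order Interactions

Fix $r\ge2$, and replace the energy in (1) by

$$
H(x)=\sum_{t=1}^T\ \sum_{A\subseteq\{1,\dots,n\},\ 2\le|A|\le r}\Big\langle J_{At},\bigotimes_{i\in A}x_{it}\Big\rangle ,
$$

where $J_{At}$ is a tensor with Frobenius norm $w_{At}$. In this section, put

$$
b_{it}^2=\sum_{A\ni i}n^{|A|-2}w_{At}^2,\qquad V=\sum_{i,t}b_{it}^2.
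$$

**Theorem 7 (Gap for higher-order interactions).** *Under (3),*
$$
\Delta\lesssim_r\min\left\{\sqrt{nTV},\ \ \chi V\Big(1+\log_+\frac{nT}{\chi^2V}\Big)\right\}.
$$

For $T=1$ and binary spins, the bound of Jain, Koehler and Risteski (2019) for Markov random fields of order $r$ is of order $(n^2V)^{1/3}$. Theorem 7 improves it whenever $V=o(n)$.

*Proof.* The energy is still affine in each chain, so (A.3) holds. Likewise (A.4) and (A.6) hold, with $h_i=\nabla_iH(X)$.

*The first bound.* Telescope each term of $H(X)-H(M)$:

$$
\bigotimes_{j\in A}X_{jt}-\bigotimes_{j\in A}M_{jt}=\sum_{i\in A}\ \bigotimes_{j\in A,\,j<i}X_{jt}\otimes D_{it}\otimes\bigotimes_{j\in A,\,j>i}M_{jt}.
$$

Fix $t$, the size $k=|A|$, and the set $G=\{j\in A:j>i\}$, and put $g=|G|$. The corresponding terms sum to $\langle\sum_iN_i,\bigotimes_{j\in G}M_{jt}\rangle$. Here $N_i$ is linear in $D_{it}$, with coefficients determined by $X_1,\dots,X_{i-1}$. The $N_i$ are therefore tensor-valued martingale differences.

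At most $n^{k-1-g}$ sets $A$ contribute to $N_i$. Hence $\mathbf E\|N_i\|_F^2\le n^{k-1-g}\sum_Aw_{At}^2$, with the sum over those sets. For given $k$ and $g$, each $A$ determines $i$ and $G$, and there are at most $n^g$ choices of $G$.

By orthogonality in $i$ and the Cauchy–Schwarz inequality in $G$, the expected contribution of $(t,k,g)$ is at most

$$
\Big(n^{k-1}\sum_{|A|=k}w_{At}^2\Big)^{1/2}\le\Big(n\sum_ib_{it}^2\Big)^{1/2}.
$$

Summing over $t$, $k$ and $g$ gives $\Delta\le r^2\sqrt{nTV}$.

*The energy term.* For $i\ne j$, put $c_{ijt}=\sum_{A\ni i,j}w_{At}$. The Cauchy–Schwarz inequality gives $\sum_jc_{ijt}^2\le r^2b_{it}^2$. On the product of unit balls, the $t$th block of $\nabla_iH$ is $c_{ijt}$-Lipschitz in $x_{jt}$ and does not depend on $x_i$. With $R=X-m$,

$$
\mathrm I=\int_0^1\sum_i\mathbf E\big\langle R_i,\nabla_iH\big((1-s)X+sm\big)\big\rangle\,ds .
$$

For $j\ne i$, let $m_j^{(i)}$ be $\nabla\Lambda_j$ evaluated at the field of chain $j$ with $X_i$ replaced by $m_i$. This is a function of $X_{-i}$, and

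$$
|m_j-m_j^{(i)}|\le\chi\Big(\sum_tc_{ijt}^2|R_{it}|^2\Big)^{1/2}.
$$

If every $m_j$ with $j\ne i$ is replaced by $m_j^{(i)}$ inside $\nabla_iH$, the $i$th expectation vanishes. Thus

$$
\mathrm I\le\sum_{i\ne j}\mathbf E\sum_tc_{ijt}|R_{it}|\,|m_{jt}-m_{jt}^{(i)}|\le\chi\sum_{i\ne j}\sum_tc_{ijt}^2\le r^2\chi V .
$$

*The entropy term.* Write $h_{it}=\sum_{A\ni i}a_{At}$, where $a_{At}$ is the contribution of $A$ and $|a_{At}|\le w_{At}$. Condition on $X$ and $U_i=u$.

If $u<1/n$, take $\hat h_{it}=0$. The squared error is then at most $rnb_{it}^2\le rb_{it}^2/u$.

If $u\ge1/n$, take

$$
\hat h_{it}=\sum_{A\ni i}a_{At}\prod_{j\in A\setminus\{i\}}(1+\eta_j),\qquad\eta_j=u^{-1}\mathbb 1\{U_j<u\}-1 .
$$

This is $\mathcal G_i$-measurable, because a term vanishes unless all its other chains precede $i$. The $\eta_j$ are independent and centered, with variance at most $1/u$. Expand the products. The error from the sets of size $k$ has second moment at most

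$$
\sum_{G\ne\emptyset,\ i\notin G}u^{-|G|}\,n^{k-1-|G|}\sum_{A\supseteq G\cup\{i\},\ |A|=k}w_{At}^2\le\frac{2^kn^{k-2}}u\sum_{A\ni i,\ |A|=k}w_{At}^2 ,
$$

where we used $nu\ge1$. Hence (A.7), and with it (A.8), holds up to a factor depending only on $r$. Use $\sum_{i,t}b_{it}\le\sqrt{nTV}$ and take $u_0=\min\{1,\chi^2V/(nT)\}$ to finish the proof. ∎

### A.8 Auxiliary Lemmas

**Lemma 8 (Divergence from a tilted law).** *Assume (3), and let $g,h\in\mathbb R^{dT}$.*

*(a) $D_{KL}(\pi_i^h\,\|\,\pi_i^g)\le\min\{2|g-h|_{2,1},\ \chi|g-h|^2/2\}$.*

*(b) Every law $p$ on $\mathcal X^T$ with mean $m$ satisfies $D_{KL}(p\,\|\,\pi_i^h)\ge|m-\nabla\Lambda_i(h)|^2/(2\chi)$.*

*Proof.* The divergence in (a) equals $\Lambda_i(g)-\Lambda_i(h)-\langle\nabla\Lambda_i(h),g-h\rangle$. Every time block of $\nabla\Lambda_i$ has norm at most one, which gives the linear bound. Taylor's theorem and (3) give the quadratic bound.

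For (b), the Donsker–Varadhan inequality gives, for every $u$,

$$
D_{KL}(p\,\|\,\pi_i^h)\ge\langle u,m\rangle-\Lambda_i(h+u)+\Lambda_i(h)\ge\langle u,m-\nabla\Lambda_i(h)\rangle-\chi|u|^2/2 .
$$

Maximize over $u$. ∎

**Lemma 9 (Compensation identity).** *Let $q$ be a random law on a finite set, and let $p=\mathbf E(q\mid\mathcal G)$. If $p'$ is a $\mathcal G$-measurable law whose support contains that of $p$, then*
$$
\mathbf ED_{KL}(q\,\|\,p')=\mathbf ED_{KL}(q\,\|\,p)+\mathbf ED_{KL}(p\,\|\,p').
$$

*Proof.* We have $D_{KL}(q\|p')-D_{KL}(q\|p)=\sum_xq(x)\log\{p(x)/p'(x)\}$. Its conditional expectation given $\mathcal G$ is $D_{KL}(p\|p')$. ∎
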